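# A Short Proof That the Extreme Nondominated Points of Multiobjective Combinatorial Optimization Problems Can Be Enumerated in Incremental Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bökler and Mutzel proved that the extreme nondominated points of a multiobjective combinatorial optimization problem with a fixed number $d$ of objectives can be enumerated in output polynomial time if the weighted-sum scalarization is solvable in polynomial time. They obtained incremental polynomial time if the lexicographic version is solvable in polynomial time. We give one short, elementary proof of both theorems. Our algorithm keeps a list of linear equations, solves every subsystem of $d$ equations, and uses the nonnegative solutions as weights. It never computes a polyhedron, and its analysis needs no duality theory, no bound on numbers of faces and no convex hull algorithm.

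## 1 Introduction

When solutions are judged by several objectives, there is usually no best one, and one looks for the trade-offs instead. A vector $a\in\mathbb{R}^d$ *dominates* $b\in\mathbb{R}^d$ if $a\le b$ componentwise and $a\neq b$. An instance of a *multiobjective combinatorial optimization (MOCO) problem* has a finite base set $\mathcal{A}$, an implicitly given family $\mathcal{S}\subseteq 2^{\mathcal{A}}$ of feasible solutions, and costs $c:\mathcal{A}\to\mathbb{Q}^d$. We put $c(x):=\sum_{a\in x}c(a)$ and $\mathcal{Y}:=c(\mathcal{S})$.

The usual way to find a nondominated point of $\mathcal{Y}$ is to solve a *weighted-sum scalarization*

$$P_1(\ell):\quad \min\{\ell^Tc(x)\mid x\in\mathcal{S}\},\qquad \ell\in\mathbb{Q}^d,\ \ell>0 .$$

The images of its optimal solutions are the *supported* points. A supported point that is an extreme point of $\operatorname{conv}\mathcal{Y}$ is an *extreme nondominated point*. These points form a set $\mathcal{Y}_X$, which is also the vertex set of $\operatorname{conv}\mathcal{Y}+\mathbb{R}^d_{\ge}$ (cf. [2]). The task is to list $\mathcal{Y}_X$, with one solution for each point.

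Since $\mathcal{Y}_X$ can be exponentially large, running times are measured against the output as well [13]. An algorithm runs in *output polynomial time* if its total time is polynomial in the sizes of input and output. Its $k$-th *delay* is the time from the $k$-th output (from the start, if $k=0$) to the next output or to termination. It runs in *incremental polynomial time* if this delay is polynomial in $k$ and the input size. The second property implies the first.

**Previous Work.** For fixed $d$, Bökler and Mutzel [3, Theorems 1 and 2] showed that $\mathcal{Y}_X$ can be enumerated

- (A) in output polynomial time if $P_1(\ell)$ is solvable in polynomial time, and
- (B) in incremental polynomial time if $\operatorname{lexmin}\{(\ell^Tc(x),c_1(x),\dots,c_d(x))\mid x\in\mathcal{S}\}$ is solvable in polynomial time.

They analyze two versions of the dual Benson algorithm [8]. The analysis uses geometric duality [12], the upper bound theorem [17], Chazelle's convex hull algorithm [5] and a bound on the encoding lengths of intermediate vertices. For (A), redundant points must also be removed at the end.

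The strategy of deriving new weights from known points is older. It underlies the dichotomic method for $d=2$ [1] and the probing of polytopes [7], and it is folklore in parametric optimization [9]. Özpeynirci and Köksalan [15] derive weights from $d$-tuples of known points and artificial dummy points, which is close in spirit to our algorithm, but they give no running time bound.

The simplest later treatments we know are those of Csirmaz [6], of Przybylski, Klamroth and Lacour [16], and of Nemesch et al. [14]. Each maintains an approximating polyhedron by a convex hull or vertex enumeration routine. The cost then depends on that routine and on the number of faces of the polyhedron. Points that are not extreme must either be excluded by a stronger oracle or be removed afterwards.

**Our Contributions.** We show that the approximating polyhedron need not be maintained at all. Let $n$ be the encoding length of the instance. As in [3], solving $P_1(\ell)$ in polynomial time means in time polynomial in $n$ and the encoding length of $\ell$.

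**Theorem 1.** *Fix $d$, and consider a MOCO problem with $d$ objectives for which $P_1(\ell)$, $\ell>0$, is solvable in polynomial time. Then its extreme nondominated points can be listed in incremental polynomial time, each exactly once and together with a solution. The $k$-th delay is $\mathcal{O}((k+1)^d\operatorname{poly}(n))$, and the total time is $\mathcal{O}((|\mathcal{Y}_X|+1)^d\operatorname{poly}(n))$.*

Theorem 1 contains (A). It also contains (B), because a lexicographic optimum is in particular optimal for $P_1(\ell)$. Incremental polynomial time under the weaker hypothesis is already stated in [4]; what we contribute is the proof.

The proof rests on two observations. First, every weight can be perturbed so that the answer is an extreme nondominated point, and so no query can do harm. Second, if a point is still missing, then a weight determined by $d$ equations from a short list finds a new point. We can therefore try all choices of $d$ equations, and the running time analysis reduces to counting subsets.

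The ingredients are classical. Breaking ties by powers of a large number is standard (cf. [11]). The inequalities in Sec. 3 describe Fulkerson's blocking polyhedron [10], and Bökler et al. [4] use them, after the same shift to positive coordinates, in a separation oracle. The proof of Lemma 4 is the textbook passage from a feasible solution of a linear program to a basic one.

Sections 2 and 3 contain the whole proof. Apart from linear algebra, they use one fact without proof: a point of a finite set is an extreme point of the convex hull of that set if and only if it is the unique minimizer of some linear function over the set.

The price of simplicity is the exponent $d$ in the delay, where the lexicographic algorithm of [3] has $\lfloor d/2\rfloor$. Section 4, which is not needed for Theorem 1, recovers the smaller exponent. We do not treat the bounds of [3] for multiobjective linear programs, and we make no claim about practical performance.

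## 2 Theoretical Preliminaries

We write $[m]:=\{1,\dots,m\}$ and denote the all-ones vector by $\mathbf{1}$. We assume $\mathcal{S}\neq\emptyset$, since otherwise the first weighted-sum call detects infeasibility and we stop.

We first make all coordinates positive integers. Let $q$ be the product of the denominators of all $c_i(a)$, and set

$$M:=q\sum_{a\in\mathcal{A}}\sum_{i\in[d]}|c_i(a)|,\qquad f(x):=q\,c(x)+(M+1)\mathbf{1},\qquad B:=2M+2 .$$

Passing from $c$ to $f$ scales and translates the objective space. It changes neither the optimal solutions of $P_1(\ell)$ nor the solutions whose images are extreme nondominated points. From now on, $\mathcal{Y}$ and $\mathcal{Y}_X$ refer to $f$. Thus

$$\mathcal{Y}\subseteq\{1,\dots,B-1\}^d,\qquad \log B=\mathcal{O}(\operatorname{poly}(n)).$$

The following characterization is well known (cf. [2]).

**Lemma 2.** *A point $y\in\mathcal{Y}$ lies in $\mathcal{Y}_X$ if and only if it is the unique minimizer over $\mathcal{Y}$ of some rational weight vector $\ell>0$.*

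*Proof.* Such a unique minimizer is supported and is an extreme point of $\operatorname{conv}\mathcal{Y}$. Conversely, a point $y\in\mathcal{Y}_X$ minimizes some rational $\ell>0$ and is the unique minimizer of some $h\in\mathbb{R}^d$. As $\mathcal{Y}$ is finite, we may take $h$ rational. For a large integer $t$, the vector $t\ell+h$ is positive and has $y$ as its unique minimizer. ∎

Now let $w\ge 0$ be a rational vector, possibly zero. Write $w=z/D$ with an integer vector $z$ and an integer $D>0$. The routine $\mathrm{Opt}(w)$ returns an optimal solution of $P_1(\ell)$ for the positive weight

$$\ell:=B^d z+(B^{d-1},\dots,B,1)^T. \tag{1}$$

**Lemma 3.** *If $x=\mathrm{Opt}(w)$, then $f(x)$ lies in $\mathcal{Y}_X$ and minimizes $w^Ty$ over $y\in\mathcal{Y}$.*

*Proof.* For $y\in\mathcal{Y}$ we have $\ell^Ty=B^d\,z^Ty+\sum_{i\in[d]} y_iB^{d-i}$. Dividing $\ell^Ty$ by $B^d$ thus gives the quotient $z^Ty$ and a remainder whose digits in base $B$ are $y_1,\dots,y_d$. Distinct points have distinct remainders, so the minimizer of $\ell^Ty$ is unique and lies in $\mathcal{Y}_X$ by Lemma 2. A smallest value has a smallest quotient, so this point also minimizes $z^Ty=D\,w^Ty$. ∎

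## 3 Enumeration by Basic Weights

We first identify a small set of weights that exposes any incomplete list of points. We then state the algorithm and bound its running time.

**Basic Weights.** For $V\subseteq\mathcal{Y}$, consider the following $d+|V|$ inequalities in the unknown $u\in\mathbb{R}^d$:

$$u_i\ge 0\quad(i\in[d]),\qquad v^Tu\ge 1\quad(v\in V). \tag{2}$$

A vector $w\ge0$ is a *basic weight* of $V$ if it is the unique solution of some $d$ of the corresponding equations $u_i=0$ and $v^Tu=1$.

**Lemma 4.** *If $V\subseteq\mathcal{Y}$ and $y\in\mathcal{Y}_X\setminus V$, then some basic weight $w$ of $V$ satisfies $w^Ty<1$ and $w^Tv\ge1$ for all $v\in V$.*

*Proof.* By Lemma 2, there is an $\ell>0$ with $0<\ell^Ty<\ell^Tv$ for all $v\in V$. A suitable positive multiple of $\ell$ is therefore a solution $w$ of (2) with $w^Ty<1$. Among all such solutions, choose $w$ with the largest number of tight inequalities. It suffices to show that the coefficient vectors of the tight inequalities span $\mathbb{R}^d$, for then $d$ of the corresponding equations determine $w$.

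Suppose that some $r\ne0$ is orthogonal to all of them. Replacing $r$ by $-r$ if necessary, we may assume $r^Ty\le0$. Since $y>0$, the vector $r$ has a negative component, so the ray $w+tr$, $t\ge 0$, eventually violates (2). Let $w'$ be its last point that satisfies (2). Every inequality that is tight at $w$ is tight at $w'$, and so is at least one more. Moreover, $w'^Ty\le w^Ty<1$. This contradicts the choice of $w$. ∎

**Algorithm Description.** Algorithm 1 stores the points found so far in $V$ and their equations in a list $E$. It runs through the $d$-element subsets of the growing list in order of their largest index. No separate initialization is needed: the first subset gives $w=0$, and $\mathrm{Opt}(0)$ gives the first point.

---

**Algorithm 1.** Enumeration by Basic Weights

**Require:** A MOCO instance and an algorithm for $P_1(\ell)$, $\ell>0$
**Ensure:** Each extreme nondominated point is output once, with a solution

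```
1: V ← ∅;  E ← (u_1 = 0, …, u_d = 0);  j ← d
2: while j ≤ |E| do
3:     for all J ⊆ [j] with |J| = d and j ∈ J do
4:         if the equations E_i (i ∈ J) have a unique solution w, and w ≥ 0, then
5:             x ← Opt(w);  v ← f(x)
6:             if v ∉ V then
7:                 output (x, c(x));  add v to V;  append (vᵀu = 1) to E
8:     j ← j + 1
```

---

**Lemma 5.** *Algorithm 1 terminates with $V=\mathcal{Y}_X$.*

*Proof.* By Lemma 3, $V\subseteq\mathcal{Y}_X$ holds throughout. Hence $|E|\le d+|\mathcal{Y}_X|$, and the algorithm terminates. By then it has examined every $d$-element subset of the final list, so it has called $\mathrm{Opt}$ on every basic weight of the final set $V$.

Suppose that some $y\in\mathcal{Y}_X$ is not in this set, and take $w$ from Lemma 4. The point $v$ obtained from $\mathrm{Opt}(w)$ lies in $V$ by lines 6 and 7. Lemmas 4 and 3 now give $1\le w^Tv\le w^Ty<1$, a contradiction. ∎

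**Running Time Analysis.** It remains to bound the cost of one subset and to count the subsets.

*Proof of Theorem 1.* By Lemma 5 and the test in line 6, every extreme nondominated point is output exactly once, and nothing else is output.

The system in line 4 is a $d\times d$ system with entries in $\{0,\dots,B-1\}$. Cramer's rule decides whether it has a unique solution and, if so, writes it as $z/D$ with integers of absolute value at most $d!\,B^d$. The weight (1) therefore has polynomial encoding length, and lines 4 and 5 take time $\operatorname{poly}(n)$. So do lines 6 and 7 if $V$ is kept in a balanced search tree, because $|V|\le 2^{|\mathcal{A}|}$.

As long as at most $k$ points have been output, $E$ has at most $k+d$ entries. No subset is examined twice. Hence at most $\binom{k+d}{d}\le(k+1)^d$ subsets are examined from the start until the $(k+1)$-th output or termination. This bounds the $k$-th delay, and $k=|\mathcal{Y}_X|$ gives the total time. ∎

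## 4 A Smaller Exponent

The weight in Lemma 4 satisfies all of (2), so basic weights that violate (2) can be skipped. Skipping them efficiently is the only place where we use computational geometry, in the following form. For fixed $d\ge2$, a polytope in $\mathbb{R}^d$ given by $m$ inequalities has $\mathcal{O}(m^{\lfloor d/2\rfloor})$ vertices [17]. Given an interior point, they can be computed with $\mathcal{O}(m\log m+m^{\lfloor d/2\rfloor})$ arithmetic operations ([5], applied to the polar).

**Corollary 6.** *Under the hypotheses of Theorem 1, and for $d\ge2$, the set $\mathcal{Y}_X$ can be enumerated so that the $0$-th delay is polynomial and, for $k\ge1$, the $k$-th delay consists of $\mathcal{O}(k^{\lfloor d/2\rfloor})$ weighted-sum calls with weights of polynomial encoding length and $\mathcal{O}(k^{\lfloor d/2\rfloor}\operatorname{poly}(n))$ further arithmetic operations.*

*Proof.* Start with $\mathrm{Opt}(0)$. When a set $V$ of $k\ge1$ points is known, compute the vertices of the polytope $Q$ defined by (2) and $u\le2\cdot\mathbf{1}$. It is given by $k+2d$ inequalities and has the interior point $\frac32\cdot\mathbf{1}$. Call $\mathrm{Opt}$ on its vertices until a point outside $V$ appears. If one does, output it, add it to $V$ and repeat. Otherwise stop.

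By Lemma 3, only points of $\mathcal{Y}_X$ are output. Suppose that one is missing, and take $w$ from Lemma 4. Either $w=0$, or $v^Tw=1$ for some $v\in V$. As $v\ge\mathbf{1}$ and $w\ge0$, we have $w\le\mathbf{1}$ in both cases. So $w$ lies in $Q$ and is determined by $d$ tight inequalities, that is, it is a vertex of $Q$. By Lemmas 3 and 4, $\mathrm{Opt}(w)$ yields a point outside $V$, and the procedure does not stop.

The bounds follow from the two cited results, Cramer's rule, and $\log_2 k\le|\mathcal{A}|$. ∎
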